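# A Projection Proof of the LTI Lower Bound on the Average Data Rate in Output Feedback Control with Constant Transmission Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant (LTI) plant with one control input and one sensor output is controlled over a noiseless digital channel with a known constant delay. The plant is stabilizable and detectable, the disturbance is white and Gaussian, and the Gaussian initial state is nondegenerate given the disturbance. For every output variance above the unconstrained optimum, Barforooshan, Østergaard and Derpich bounded the required average data rate from below by an optimization over LTI loops with an additive white Gaussian noise (AWGN) channel. A short, self-contained proof of this bound is given here. An observer-based feedback term is subtracted from the control input, and the remainder is projected on the disturbance. This produces a causal filter and a noise spectrum, whose polynomial approximations define internally stable LTI loops. Directed information and limits of time-varying filters are not used. Bounded variances replace asymptotic stationarity, and the decoder need not be invertible.

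## I. INTRODUCTION

A feedback loop closed over a digital link receives a limited number of bits per sample, and receives them late. For stabilization, the effect of the rate limit is well understood: the rate must cover the sum of the logarithms of the magnitudes of the unstable poles [2]. Martins and Dahleh [3] showed that disturbance attenuation is limited by the surplus over this sum.

For quadratic performance, [4] bounds the average data rate by a directed information rate. For plants with scalar control and measurement, [5] turns this bound into an optimization over an auxiliary LTI loop with an AWGN channel. Barforooshan, Østergaard and Derpich [1] extend that result to a channel with constant delay. A parallel line of work studies minimal directed information in state space, using Riccati equations, entropy-power inequalities or determinant maximization [8]–[11].

The proof in [1] follows [5] and has four stages:

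1. The data rate is bounded by a directed information rate.
2. The loop signals are replaced by Gaussian counterparts.
3. The Gaussian directed information rate is evaluated through asymptotically Toeplitz covariance matrices, whose eigenvalues are assumed to be bounded away from zero.
4. A time-varying regression filter is replaced by its steady-state limit, whose internal stability is asserted rather than derived.

These stages import several closed-loop information lemmas from [4], [5] and [7]. The later version [6] shortens the first three by reducing them to the corresponding results of [5].

In this paper, we prove the main theorem of [1] (Theorem 4.2 there) and its signal-to-noise ratio (SNR) corollary without these stages. We attach to each coding scheme a filter $F$ and a spectrum $S$, and prove three lemmas. The pair $(F,S)$ bounds the output variance. It also bounds the data rate. Finally, it can be approximated by LTI loops that are stable by construction. The delay only lengthens a state vector. Apart from textbook material, the proof uses three classical facts about functions on the unit circle, and no result of [1] or [4]–[11].

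The ingredients have precedents. The change of variables is the observer form of the Youla–Kučera parameterization [12]. That parameterization is applied to SNR-constrained LTI design in [13] and to feedback capacity in [14]. The splitting of information between the unstable initial state and the disturbance comes from [3]. Describing a feedback signal as filtered noise plus an uncorrelated component is familiar from Gaussian feedback capacity [15], [16], where polynomial approximation is also used [17]. Our contribution is to combine these ideas and apply them directly to an arbitrary nonlinear coding scheme.

Section II collects notation and classical facts, and Section III states the problem. Section IV contains the proof. Section V gives two examples on the hypotheses, and Section VI concludes.

## II. NOTATION AND PRELIMINARIES

Logarithms are natural, rates are in nats, and $\log^+=\max\{\log,0\}$. We write $y^k=(y(0),\dots,y(k))$, which is empty for $k<0$. Entropy, differential entropy and mutual information are denoted by $\mathsf H$, $\mathsf h$ and $I$. From [18] we use the chain rule, data processing, the entropy bound on prefix-free code lengths, and the Gaussian maximum-entropy property.

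Transfer functions are written in the unit delay $\lambda$. A transfer function is *stable* if it is real rational with no pole in $|\lambda|\le1$. A matrix is *Schur* if its eigenvalues lie in the open unit disc. The Frobenius norm is $|\cdot|$, and

$$\langle f\rangle\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{j\omega})\,d\omega .$$

The space $L^2$ consists of the series $F=\sum_{i\in\mathbb Z}F_i\lambda^i$ with real, square-summable, scalar or row-vector coefficients. Its causal subspace, where $F_i=0$ for $i<0$, is $H^2$. The following facts are classical (see, e.g., [19]).

**(P1) Kolmogorov–Szegő formula.** Let $S$ be the density of the absolutely continuous part of the spectral measure of a scalar wide-sense stationary (WSS) process. The error variance of the best linear prediction of the process from its entire past is $\exp\langle\log S\rangle$, with $\exp(-\infty)=0$.

**(P2) Spectral factorization.** Every nonzero $T\in H^2$ has $\langle\log|T|\rangle>-\infty$. If $S\ge0$ is even and both $S$ and $\log S$ are integrable, then $S=e^{\langle\log S\rangle}|\Omega|^2$ for a scalar $\Omega\in H^2$ with $\Omega(0)=1$. If $S$ is also rational, finite and positive on the circle, then $\Omega$ and $1/\Omega$ can be taken stable.

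**(P3) Jensen's formula.** For $\mu\in\mathbb C$, $\langle\log|1-\mu\lambda|\rangle=\log^+|\mu|$.

## III. PROBLEM STATEMENT AND SETUP

The plant has scalar control input $u$, scalar sensor output $y$, disturbance $w$ and performance output $z$:

$$
\begin{aligned}
x(k+1)&=Ax(k)+B_1w(k)+B_2u(k),\\
z(k)&=C_1x(k)+D_{11}w(k)+D_{12}u(k),\\
y(k)&=C_2x(k)+D_{21}w(k).
\end{aligned}\tag{1}
$$

The channel delay is an integer $h\ge0$. A *coding scheme* consists of measurable maps

$$y_q(k)=\mathcal E_k(y^k,\eta_e^k),\qquad u(k)=\mathcal D_k(y_q^{k-h},\eta_d^k),\tag{2}$$

where $\eta_e,\eta_d$ are side information and $y_q(k)$ lies in a countable prefix-free set of binary words. Let $R(k)$ be the expected length of $y_q(k)$, counting $\log2$ nats per bit.

**Assumption 3.1.** The pair $(A,B_2)$ is stabilizable and $(A,C_2)$ is detectable. The process $w$ is zero-mean and white with identity covariance. The pair $(x(0),w)$ is jointly Gaussian, and $\operatorname{Cov}(x(0)\mid w)$ is positive definite.

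**Assumption 3.2.** The pair $(\eta_e,\eta_d)$ is independent of $(x(0),w)$.

A *causal law* is any rule that makes $u(k)$ a measurable function of $(y^{k-h},\eta_e,\eta_d)$. Every coding scheme is a causal law. A law is *stabilizing* if the variances of $u(k)$ and $y(k)$ are bounded in $k$. Put

$$\mathcal R\triangleq\limsup_{N\to\infty}\frac1N\sum_{k<N}R(k),\qquad \sigma_z^2\triangleq\limsup_{N\to\infty}\frac1N\sum_{k<N}\operatorname{tr}\operatorname{Cov}z(k).\tag{3}$$

Let $D_{\inf}(h)$ be the infimum of $\sigma_z^2$ over stabilizing causal laws. The quantity to be bounded is

$$\mathcal R(D)\triangleq\inf\{\mathcal R:\ \text{the scheme (2) is stabilizing and }\sigma_z^2\le D\}.\tag{4}$$

An infimum over the empty set is $+\infty$.

The *auxiliary loop* of [1] connects the plant, whose signals now carry primes, to

$$u'=\lambda^hJr,\qquad r=t+\eta,\qquad t=B\begin{bmatrix}\lambda r\\ y'\end{bmatrix}.\tag{5}$$

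Here $B$ and $J$ are causal rational filters, and $\eta$ is zero-mean white Gaussian noise of variance $\sigma_\eta^2>0$, independent of $(x(0),w)$. The triple $(B,J,\sigma_\eta^2)$ is *feasible* if the loop is well-posed and internally stable and $\sigma_{z'}^2\le D$. With $S_{u'}$ the steady-state spectral density of $u'$, define

$$\vartheta_u'(D)\triangleq\inf_{\text{feasible},\ J=1}\frac12\Big\langle\log\frac{S_{u'}}{\sigma_\eta^2}\Big\rangle,\qquad \varphi'(D)\triangleq\inf_{\text{feasible}}\frac{\sigma_t^2}{\sigma_\eta^2}.\tag{6}$$

**Remark 3.1.** In [1], the loop must be strongly asymptotically wide-sense stationary and the decoder must be invertible. Such schemes are stabilizing, and (3) gives their rate and steady-state variance. The appendix of [1] identifies $D_{\inf}(h)$ with the infimum over internally stabilizing LTI controllers. Hence our $\mathcal R(D)$ and $D_{\inf}(h)$ are no larger than those of [1], and the results below imply the ones stated there.

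**Remark 3.2.** Stabilizability and detectability express the absence of unstable hidden modes. They are equivalent to the existence of the stabilizing LTI controllers used in [1]. The condition on $x(0)$ holds when $x(0)$ has finite differential entropy and is independent of $w$. Independence is not written in [1], but it is stated in [6, Assumption III.1]. Section V shows that the bound is false if arbitrary dependence on $w$ is allowed.

## IV. MAIN RESULTS

Assumptions 3.1 and 3.2 hold throughout this section. We first change variables so that all transfer functions become stable. Choose $L$ such that $A_L\triangleq A-LC_2$ is Schur, and introduce the observer

$$\hat x(k+1)=A\hat x(k)+B_2u(k)+Le(k),\qquad e\triangleq y-C_2\hat x,\qquad \hat x(0)=\mathbb E\,x(0).\tag{7}$$

With $B_L\triangleq B_1-LD_{21}$, the error $\tilde x\triangleq x-\hat x$ satisfies

$$\tilde x(k+1)=A_L\tilde x(k)+B_Lw(k),\qquad e(k)=C_2\tilde x(k)+D_{21}w(k).\tag{8}$$

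Thus $e$ is a zero-mean Gaussian process that does not depend on the control law.

Let $v(k)\triangleq u(k+h)$, and append the inputs in transit to the observer state:

$$p(k)\triangleq(\hat x(k),u(k),\dots,u(k+h-1)),$$

with $p=\hat x$ if $h=0$. Then $p(k+1)=A_pp(k)+B_pv(k)+L_pe(k)$, where $A_p$ has the eigenvalues of $A$ and $h$ further eigenvalues at zero. An input delay preserves stabilizability, so we can choose $K$ with $A_K\triangleq A_p+B_pK$ Schur. Setting $q\triangleq v-Kp$ gives

$$p(k+1)=A_Kp(k)+B_pq(k)+L_pe(k).\tag{9}$$

By (8) and (9), there are stable transfer functions $T_e,T_v,T_z,a,b$, the same for every law, such that

$$e=T_ew,\qquad v=T_vw+aq,\qquad z=T_zw+bq\tag{10}$$

up to exponentially decaying responses to initial conditions. In particular,

$$a=1+\lambda K(I-\lambda A_K)^{-1}B_p=\frac{\det(I-\lambda A)}{\det(I-\lambda A_K)}.$$

Summing over the eigenvalues $\mu$ of $A$ with multiplicity, (P3) gives

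$$\langle\log|a|\rangle=\Lambda\triangleq\sum_\mu\log^+|\mu|.\tag{11}$$

Now fix a stabilizing causal law. Since $u$ and $y$ drive (7) through the Schur matrix $A_L$, all the signals above have bounded variances. Let $\zeta\triangleq(w,q,v,z)$. By a diagonal argument, there is a sequence of horizons $N\to\infty$ along which

$$\frac1N\sum_{k<N}\operatorname{Cov}(\zeta(k+i),\zeta(k))$$

converges for every $i\ge0$. All limits in $N$ below are taken along this sequence.

A fixed time shift changes these averages by $O(1/N)$. Their limits are therefore the covariances of a zero-mean WSS process $(\bar w,\bar q,\bar v,\bar z)$ indexed by $\mathbb Z$. Stable filters have summable impulse responses, so this process satisfies the last two relations in (10) exactly.

Project $\bar q$ on the white process $\bar w$:

$$\bar q=F\bar w+n,\qquad F_i\triangleq\mathbb E[\bar q(i)\bar w(0)^{\mathsf T}].\tag{12}$$

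Here $F\in L^2$, and $n$ is WSS and uncorrelated with $\bar w$. Let $S$ be the density of the absolutely continuous part of the spectral measure of $n$. It is even and integrable. We call $(F,S)$ the *pair* of the law, and measure it by

$$
\begin{aligned}
\mathcal V(F,S)&\triangleq\big\langle|T_z+bF|^2+|b|^2S\big\rangle,\\
\mathcal I(F,S)&\triangleq\frac12\Big\langle\log\Big(|a|^2+\frac{|T_v+aF|^2}{S}\Big)\Big\rangle,
\end{aligned}\tag{13}
$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. Finally, let $\mathcal F\subseteq H^2$ be the closure of the subspace $\{QT_e: Q\text{ a real scalar polynomial}\}$.

The first lemma expresses the fact that the controller sees $w$ only through the sensor.

**Lemma 4.1.** *The pair of a stabilizing causal law satisfies $\mathcal V(F,S)\le\sigma_z^2$ and $F\in\mathcal F$.*

*Proof.* The variance of $\bar z=(T_z+bF)\bar w+bn$ is at least $\mathcal V(F,S)$ and at most $\sigma_z^2$. This proves the first claim.

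Since $y=C_2\hat x+e$, induction on $k$ shows that $q(k)$ is a function of $(e^k,\eta_e,\eta_d)$. Let $\xi_k=\sum_{i=0}^kQ_{k,i}\,e(k-i)$ be the orthogonal projection of $q(k)$ on the linear span of $e^k$. By Gaussianity and Assumption 3.2, the component of any $w(l)$ orthogonal to this span is independent of $(e^k,\eta_e,\eta_d)$, and hence of $q(k)$. Therefore

$$\operatorname{Cov}(q(k),w(l))=\operatorname{Cov}(\xi_k,w(l))\quad\text{for all }l\ge0.\tag{14}$$

Put $Q_k\triangleq\sum_iQ_{k,i}\lambda^i$ and $c_k\triangleq\sum_iQ_{k,i}C_2A_L^{k-i}$. From (8),

$$\xi_k=c_k\tilde x(0)+\sum_{i=0}^k(Q_kT_e)_i\,w(k-i),\qquad (Q_kT_e)_{k+1+l}=c_kA_L^lB_L\quad(l\ge0).\tag{15}$$

The vectors $c_k$ are bounded, because

$$c_k\operatorname{Cov}(x(0)\mid w)\,c_k^{\mathsf T}\le\operatorname{Var}\xi_k\le\operatorname{Var}q(k).$$

The first identity in (15) then bounds $\sum_{i\le k}|(Q_kT_e)_i|^2$ uniformly in $k$, and the second bounds the sum over $i>k$. So the sequence $Q_kT_e$ is bounded in $L^2$.

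For fixed $i\in\mathbb Z$ and $k\ge i$, (14) and (15) give

$$\operatorname{Cov}(q(k),w(k-i))=(Q_kT_e)_i+c_k\operatorname{Cov}(x(0),w(k-i)).$$

The last term tends to zero by Bessel's inequality. Hence the bounded sequence $\frac1N\sum_{k<N}Q_kT_e$ converges to $F$ coefficientwise, and so weakly. It lies in $\mathcal F$, and a closed subspace is weakly closed. ∎

The second lemma is the only place where information theory is needed.

**Lemma 4.2.** *The pair of a stabilizing coding scheme satisfies $\mathcal I(F,S)\le\mathcal R$.*

*Proof.* Let $U\triangleq u^{N+h-1}$. Then

$$\sum_{k<N}R(k)\overset{(a)}{\ge}\mathsf H(y_q^{N-1}\mid\eta_d)\overset{(b)}{\ge}I(x(0),w;U)\overset{(c)}{=}I(x(0);U\mid w)+I(w;U).\tag{16}$$

Here (a) is the prefix-free bound. Step (b) holds because $U$ is a function of $(y_q^{N-1},\eta_d)$ and $\eta_d$ is independent of $(x(0),w)$. Step (c) is the chain rule. We bound the two terms in turn.

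Let $x_+$ collect the modal coordinates of $x$ for the eigenvalues with $|\mu|>1$, and let $A_+$ be the corresponding block of $A$. The difference $x_+(N)-A_+^Nx_+(0)$ is a function of $(w,U)$, and $\log|\det A_+|=\Lambda$. Since $x(N)$ has bounded variance,

$$I(x(0);U\mid w)\ge\mathsf h(x_+(0)\mid w)+N\Lambda-\mathsf h(x_+(N)\mid w,U)\ge N\Lambda-O(1).\tag{17}$$

If there are no such eigenvalues, the resulting bound is trivial. In either case $\mathcal R\ge\Lambda$.

Put $T\triangleq T_v+aF$, which lies in $H^2$ by Lemma 4.1. If $T=0$, then $\mathcal I(F,S)=\Lambda$ and we are done. Assume from now on that $T\ne0$.

Fix $m\ge1$. Let $W_k$ and $V_k$ stack the samples of $w$ and $v$ at times $k,\dots,k+m-1$, and define $\bar W_0,\bar V_0$ likewise. Let $M\bar V_0$ be the best linear estimate of $\bar W_0$ from $\bar V_0$, with error covariance $\Sigma_m$. Then

$$m\,I(w;U)\overset{(d)}{\ge}\sum_{k=0}^{N-m}I(W_k;U)\overset{(e)}{\ge}-\frac12\sum_{k=0}^{N-m}\log\det\operatorname{Cov}(W_k-MV_k).$$

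Step (d) holds because the blocks $W_k$ within each residue class modulo $m$ are independent. Step (e) follows from $\mathsf h(W_k\mid U)\le\mathsf h(W_k-MV_k)$ and the maximum-entropy property. The average of the covariances on the right tends to $\Sigma_m$. Concavity of $\log\det$, together with (16) and (17), now gives

$$\mathcal R\ge\Lambda-\frac1{2m}\log\det\Sigma_m.\tag{18}$$

It remains to estimate this determinant. Let $\gamma$ be the error variance in linearly predicting $\bar v=T\bar w+an$ from its entire past. Let $\beta_i$ be the error variance in linearly estimating $\bar v(i)$ from $(\bar w^i,\bar v^{i-1})$. By stationarity, $\beta_i$ decreases to the error variance $\beta$ obtained with infinite pasts. Since $T$ is causal and $n$ is uncorrelated with $\bar w$, this $\beta$ is the prediction error variance of $an$. By (P1) and (11),

$$\log\gamma=\big\langle\log(|T|^2+|a|^2S)\big\rangle,\qquad\log\beta=2\Lambda+\langle\log S\rangle,$$

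and $\gamma>0$ by (P2). A covariance determinant is the product of the successive linear prediction error variances, so

$$\det\Sigma_m=\frac{\det\operatorname{Cov}\begin{bmatrix}\bar W_0\\ \bar V_0\end{bmatrix}}{\det\operatorname{Cov}\bar V_0}\le\frac{\beta_0\cdots\beta_{m-1}}{\gamma^m}.$$

Letting $m\to\infty$ in (18) yields $\mathcal R\ge\Lambda+\frac12\log(\gamma/\beta)=\mathcal I(F,S)$, where the value is $+\infty$ if $\beta=0$. ∎

The third lemma leads from pairs back to the auxiliary loop.

**Lemma 4.3.** *Let $F\in\mathcal F$, and let $S$ be even, integrable and bounded below by a positive constant. If $\mathcal V(F,S)<D$, then $\vartheta_u'(D)\le\mathcal I(F,S)$.*

*Proof.* Take real polynomials $Q$ and $\Omega$ with $\Omega(0)=1$. In (5), set $J=1$, so that $v=r$. Let the encoder run the observer (7) and send

$$t=Kp+Qe+(\Omega-1)(r-t).\tag{19}$$

Both $p(k)$ and $e(k)$ are computed from $y'$ up to time $k$ and $r$ up to time $k-1$, and $\Omega-1$ has no constant term. So (19) defines a causal rational filter $B$. The loop is well-posed because $y'(k)$ does not depend on $u'(k)$. Since $r-t=\eta$, (19) reads

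$$q=Qe+\Omega\eta.\tag{20}$$

To check internal stability, set $w=0$ and $\eta=0$ and start from any state. After finitely many steps the delay registers have lost their initial contents, and (8), (9) and (20) hold. Then $\tilde x,e\to0$ by (8), $q\to0$ by (20), and $p\to0$ by (9). Thus every state tends to zero.

By (10) and (20), this loop has

$$\sigma_{z'}^2=\mathcal V(QT_e,\sigma_\eta^2|\Omega|^2),\qquad S_{u'}=|T_v+aQT_e|^2+\sigma_\eta^2|a\Omega|^2 .$$

Choose $\sigma_\eta^2=\exp\langle\log S\rangle$, and write $S=\sigma_\eta^2|\Omega_*|^2$ as in (P2). Let $\Omega$ run through the Taylor polynomials of $\Omega_*$ while $QT_e\to F$ in $L^2$. Then $\sigma_{z'}^2\to\mathcal V(F,S)<D$, so the loops are eventually feasible. Also, $S_{u'}$ tends to $S_*\triangleq|T_v+aF|^2+|a|^2S$ in $L^1$.

For $\varepsilon>0$, the map $s\mapsto\log(s+\varepsilon)$ is Lipschitz on $[0,\infty)$. Hence

$$2\vartheta_u'(D)\le\langle\log(S_*+\varepsilon)\rangle-\langle\log S\rangle.$$

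As $\varepsilon\downarrow0$, the right side decreases to $2\mathcal I(F,S)$. ∎

**Theorem 4.1** (the bound of [1, Theorem 4.2])**.** *Under Assumptions 3.1 and 3.2, for every $D\in(D_{\inf}(h),\infty)$,*

$$\mathcal R(D)\ge\vartheta_u'(D).$$

*Proof.* Take a stabilizing coding scheme with $\sigma_z^2\le D$ and $\mathcal R<\infty$. If none exists, there is nothing to prove. By Lemmas 4.1 and 4.2, its pair satisfies $F\in\mathcal F$, $\mathcal V(F,S)\le D$ and $\mathcal I(F,S)\le\mathcal R$.

Since $D>D_{\inf}(h)$, Lemma 4.1 also supplies a pair $(F^\circ,S^\circ)$ with $F^\circ\in\mathcal F$ and $\mathcal V(F^\circ,S^\circ)<D$. After adding a small constant to $S^\circ$, we may assume $S^\circ\ge\delta>0$.

The functional $\mathcal V$ is convex, so $(1-\theta)(F,S)+\theta(F^\circ,S^\circ)$ meets the hypotheses of Lemma 4.3 for $0<\theta<1$. That lemma and the convexity of $(T,S)\mapsto|T|^2/S$ give

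$$\vartheta_u'(D)\le\frac12\Big\langle\log\Big(|a|^2+\frac{|T_v+aF|^2}{S}+\frac\theta\delta\,|T_v+aF^\circ|^2\Big)\Big\rangle.$$

The right side is finite, because $\mathcal I(F,S)<\infty$ and $\log(s_1+s_2)\le\log^+s_1+s_2$ for $s_1,s_2\ge0$. By monotone convergence it tends to $\mathcal I(F,S)\le\mathcal R$ as $\theta\downarrow0$. ∎

The SNR form follows by whitening the channel output, as in [1] and [5]. Adding a constant to the spectrum avoids their separate treatment of zeros on the unit circle.

**Corollary 4.1** (the bound of [1, Corollary 4.1])**.** *Under the hypotheses of Theorem 4.1,*

$$\mathcal R(D)\ge\tfrac12\log\big(1+\varphi'(D)\big).$$

*Proof.* Let $(B,1,\sigma_\eta^2)$ be feasible and let $\varepsilon>0$. By (P2), $S_{u'}+\varepsilon=\gamma_\varepsilon|J|^2$, where $J$ and $1/J$ are stable, $J(0)=1$, and $\log\gamma_\varepsilon=\langle\log(S_{u'}+\varepsilon)\rangle$. Use this $J$ as the decoder, together with the encoder

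$$t=B\begin{bmatrix}\lambda Jr\\ y'\end{bmatrix}-(J-1)r,$$

which is causal in $(\lambda r,y')$. The signal $v=Jr$ then obeys the original loop equation $v=B[\lambda v\ \ y']^{\mathsf T}+\eta$. The added modes are those of $J$ and $1/J$, so the new loop is feasible and has the same $S_{u'}$.

Since $\eta(k)$ is independent of $t(k)$,

$$\sigma_t^2+\sigma_\eta^2=\sigma_r^2=\big\langle S_{u'}/|J|^2\big\rangle\le\gamma_\varepsilon .$$

Thus $\log(1+\varphi'(D))\le\log(\gamma_\varepsilon/\sigma_\eta^2)$. Let $\varepsilon\downarrow0$, take the infimum over $(B,\sigma_\eta^2)$, and apply Theorem 4.1. ∎

**Remark 4.1.** The directed information bound [1, Theorem 4.1] was not needed, but it follows from (16) by an observation in the spirit of [7]. Since $y^{k-h}$ is a function of $(x(0),w,u^{k-1})$,

$$\sum_{k<N}I(u(k);y^{k-h}\mid u^{k-1})\le\sum_{k<N}I(u(k);x(0),w\mid u^{k-1})=I(u^{N-1};x(0),w)\le\sum_{k<N}R(k).$$

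## V. EXAMPLES

Two choices of $\alpha$ in the plant

$$x(k+1)=\alpha x(k)+w(k)+u(k),\qquad y=z=x,\qquad h=0,$$

explain the hypotheses on $D$ and on $x(0)$.

First let $\alpha=0$, with $x(0)$ independent of $w$. Then $\operatorname{Var}x(k+1)=1+\operatorname{Var}u(k)$, so $D_{\inf}(0)=1$. The law $u=0$ attains this value at finite rate. Every stable auxiliary loop with $J=1$ has $\sigma_{z'}^2\ge1+\sigma_\eta^2$, so $\vartheta_u'(1)=\infty$. The strict inequality $D>D_{\inf}(h)$ is therefore necessary. The example also shows that an auxiliary loop cannot always match the spectra of a coding scheme exactly, which is why the proof approximates them.

Next let $\alpha=3$ and $x(0)=-\sum_{i\ge0}3^{-i-1}w(i)$. This state is jointly Gaussian with $w$ and has finite differential entropy, but $\operatorname{Cov}(x(0)\mid w)=0$. With $u=0$, the state $x(k)=-\sum_{i\ge0}3^{-i-1}w(k+i)$ is stationary with variance $1/8$. Sending a constant one-bit word gives $\mathcal R(D)\le\log2$ for all $D\ge1/8$.

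In a stable auxiliary loop with $J=1$, however, the transfer function $\Phi$ from $\eta$ to $r$ has $\Phi(0)=1$. It also has $\Phi(1/3)=0$, because the transfer function $\lambda\Phi/(1-3\lambda)$ from $\eta$ to $y'$ is stable. Since $S_{u'}\ge\sigma_\eta^2|\Phi|^2$, (P3) gives $\vartheta_u'(D)\ge\log3$. So the dependence of $x(0)$ on $w$ must be restricted, as it is in Assumption 3.1 and in [6].

## VI. CONCLUSIONS

The LTI lower bound of [1] and its SNR form have been proved for plants with scalar control and measurement, under Assumptions 3.1 and 3.2 and for $D>D_{\inf}(h)$. The proof reduces a coding scheme to a filter and a spectrum, bounds the rate by a ratio of two linear prediction errors, and builds stable LTI loops from polynomials. It covers every causal coding scheme that keeps the variances of the control input and the sensor output bounded.
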